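# The Price of Abstraction in Model Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Abstract Model Repair, a Kripke structure that violates a temporal formula is corrected through a small abstraction, which also proves the result correct. We ask how many edits this costs beyond those of a minimum repair, when the abstraction has $k$ states and is chosen optimally. We answer the question for every fixed formula of ACTL, the universal fragment of CTL, that is satisfiable and not valid. Consider structures of size at most $N$, with any number of initial states, which repairs must keep. For $k$ between a constant and a constant fraction of $N$, the worst-case excess is $0$, $\Theta(N\log(N/k)/\log N)$ or $\Theta(N)$. All three cases occur, the case of a given formula is decidable, and the first consists exactly of the safety formulas. If abstract states may overlap, the third case merges with the second. The lower bounds hold for structures that a single edit repairs.

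## 1. Introduction

The *Model Repair* problem asks for the fewest edits that make a Kripke structure $M$ satisfy a formula $\phi$. To avoid state explosion, Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka [5] introduced *Abstract Model Repair* (AMR). AMR groups the states of $M$ into abstract states, edits the abstract model until $\phi$ is true in it, and carries the edits back to $M$.

One abstract edit may stand for many concrete ones. The authors of [5] bound this number for each repair operation and use the bounds as a heuristic. They also propose looking for better abstract models. This suggests a question that does not depend on any heuristic: *how close to a minimum repair can one come with the best abstraction that has $k$ states?* We call the worst-case difference the *price of abstraction*.

Abstraction is known to be incomplete for liveness [6, 12], but the usual examples do not answer this question. A long chain that ends in $p$ needs a large abstraction to prove $AFp$. Yet cutting the chain at a few places makes a small abstraction sufficient, and a repair tool is allowed to make such cuts. The issue is whether edits can always pay for precision at a low rate. Our contributions are the following.

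- We prove a trichotomy for the satisfiable, non-valid formulas of ACTL. For structures of size $N$ and $k_0\le k\le cN$, the price is $0$, $\Theta(N\log(N/k)/\log N)$ or $\Theta(N)$. The three cases are represented by $AG(p\to q)$, $AG\,AFp$ and $AG(AFp\wedge AFq)$.
- We give a decidable criterion for the three cases and show that the first is exactly safety. For every other such formula, there are structures that one edit repairs, while any abstraction with $N^{1-\varepsilon}$ states forces $\Omega(N)$ edits. Rebuilding the structure from scratch costs only $O(N)$.
- We show that the third case is caused by the use of *partitions*. With overlapping abstract states, only the first two rates remain.
- We show that the trichotomy does not extend to CTL, since the price of $EFp$ is $\Theta(N/k)$.

*Organization.* Section 2 recalls structures and abstractions. Section 3 defines the price and states the main theorem. Section 4 defines the three classes, and Section 5 proves the upper bounds. Section 6 constructs the graphs that Section 7 uses for the lower bounds. Section 8 applies the results, Section 9 discusses related work, and Section 10 concludes.

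## 2. Kripke Structures and Their Abstractions

A *Kripke structure* (KS) $M=(S,S_0,R,L)$ has a finite state set $S$, initial states $S_0$, a total transition relation $R$, and a labeling $L$ that gives each state exactly one of the literals $p,\neg p$ for each proposition $p$. Its *size* is $|M|=|S|+|R|$. We write $M\models\phi$ if all initial states satisfy $\phi$. A *homomorphism* between KSs is a map that preserves labels and transitions.

ACTL formulas are built from $\mathit{true}$, $\mathit{false}$ and literals by $\wedge$, $\vee$, $AX$, $A(\cdot\,U\,\cdot)$ and the weak until $A(\cdot\,W\,\cdot)$. As usual, $AF\theta=A(\mathit{true}\,U\,\theta)$ and $AG\theta=A(\theta\,W\,\mathit{false})$.

**Definition 2.1** ([9, 11]). A *Kripke Modal Transition System* (KMTS) has a finite state set $\hat S$, transition relations $R_{must}\subseteq R_{may}$, and a labeling $\hat L$ that gives each state at most one of $p,\neg p$. A *mixed simulation* from $M$ to it is a relation $H\subseteq S\times\hat S$ such that, whenever $(s,\hat s)\in H$:

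1. $\hat L(\hat s)\subseteq L(s)$;
2. every transition $s\to s'$ is matched by a may-transition $\hat s\to\hat s'$ with $(s',\hat s')\in H$;
3. every must-transition $\hat s\to\hat s'$ is matched by a transition $s\to s'$ with $(s',\hat s')\in H$.

We use the 3-valued semantics of CTL over KMTSs. If a formula is true at $\hat s$ and $(s,\hat s)\in H$, then $s$ satisfies it [9]. For an ACTL formula, being true means holding under the usual clauses over may-paths, where a literal holds if it belongs to the label. Must-transitions play no part in this. We regard a KS as a KMTS by taking its transitions as may-transitions.

For a graph $G$ and a map $\alpha$ on its vertices, the *quotient* $G/\alpha$ has an edge $\alpha(u)\to\alpha(v)$ for every edge $u\to v$. Loops count as cycles, and closed walks have positive length. We write $[n]=\{1,\dots,n\}$.

## 3. The Price of Abstraction

Fix a formula $\phi$ that is satisfiable and not valid, and assume that every proposition occurs in $\phi$. Constants may depend on $\phi$. Until Section 8, $\phi$ is in ACTL.

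The distance $d(M,M')$ of [5] counts the states and transitions that belong to only one of the two structures, together with the common states whose labels differ. It satisfies the triangle inequality. A *repair* of $M$ is a KS $M'\models\phi$ with the same initial states.

**Definition 3.1.** A *$k$-certificate* for $M'$ is a KMTS with at most $k$ states, together with a mixed simulation from $M'$ that is a function $\alpha$, such that $\phi$ is true at $\alpha(s)$ for every initial $s$. An *overlapping* $k$-certificate may use any mixed simulation that relates each initial state to some state where $\phi$ is true.

**Definition 3.2.** Let $\mathrm{opt}(M)$ be the least distance from $M$ to a repair. Let $\mathrm{opt}_k(M)$ be the least distance to a repair that has a $k$-certificate. The *price of abstraction* is
$$P_\phi(N,k)=\max\{\mathrm{opt}_k(M)-\mathrm{opt}(M)\ :\ |M|\le N,\ M\not\models\phi\}.$$
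The price $P^{ov}_\phi$ is defined in the same way with overlapping certificates.

In AMR, the repaired KMTS is the certificate of the output. Hence $\mathrm{opt}_k$ bounds from below the cost of every run that ends with $k$ abstract states, whatever refinements and repair operations it uses.

We call $\phi$ a *safety formula* if, for each state $s$ violating $\phi$, there is a depth such that every state whose computation tree agrees with that of $s$ to this depth also violates $\phi$. Put
$$\Lambda(N,k)=\frac{N\log(N/k)}{\log N}.$$

**Theorem 3.3 (Trichotomy).** *Every ACTL formula $\phi$ that is satisfiable and not valid belongs to exactly one of the classes below. The bounds hold uniformly for $k_0\le k\le cN$, where $k_0$ and $c>0$ depend only on $\phi$.*

| Class | $P_\phi(N,k)$ | $P^{ov}_\phi(N,k)$ |
|---|---|---|
| 0 | $0$ | $0$ |
| 1 | $\Theta(\Lambda(N,k))$ | $\Theta(\Lambda(N,k))$ |
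| 2 | $\Theta(N)$ | $\Theta(\Lambda(N,k))$ |

*The class is computable from $\phi$, and class 0 consists of the safety formulas. The lower bounds are attained by structures with $\mathrm{opt}(M)=1$.*

## 4. Three Classes of Formulas

### 4.1 Types and fairness

The *type* $\mathrm{tp}(s)$ of a state consists of its label and the subformulas of $\phi$ that it satisfies. Let $T$ be the set of types that occur in some KS. Let $\mathcal U$ be the KS on $T$ with a transition $t\to t'$ whenever some KS has a transition from a state of type $t$ to a state of type $t'$. A type is *initial* if it contains $\phi$.

Fix a KS $K$, without initial states, in which every type occurs. For each type $t$, fix a successor $e(t)$ of some state of type $t$ in $K$. A transition to $e(t)$ from a state associated with $t$ is called an *exit*. Exits will keep transition relations total.

A set $C\subseteq T$ is *cyclic* if it is the vertex set of a closed walk in $\mathcal U$. A subformula $A(\theta_1U\theta_2)$ is *pending* in $t$ if $t$ contains it but does not contain $\theta_2$. Let $\mathcal F_0$ consist of the cyclic sets in which no such subformula is pending at every type.

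**Definition 4.1.** A *fairness condition* is a family $\mathcal F\supseteq\mathcal F_0$ of cyclic sets that is closed under cyclic supersets. Its members are called *fair*. An infinite path of $\mathcal U$ is *fair* if the set of types that it visits infinitely often is fair. We write $t\models_{\mathcal F}\theta$ for satisfaction in $\mathcal U$ when the two until operators range over fair paths only. The condition is *sound* if $t\models_{\mathcal F}\phi$ for every initial type $t$.

**Lemma 4.2.**

1. *For every KS, $\mathrm{tp}$ is a homomorphism to $\mathcal U$ that maps each closed walk onto a member of $\mathcal F_0$.*
2. *$\mathcal F_0$ is sound.*
3. *Let $\mathcal F$ be sound, and let $h:Q\to\mathcal U$ be a homomorphism that maps each closed walk onto a fair set. Then $\phi$ holds at every state $s$ of $Q$ for which $h(s)$ is initial.*

*Proof.* (1) If $A(\theta_1U\theta_2)$ were pending all along a closed walk, repeating the walk would refute it at a state that satisfies it.

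(2) We show by induction that $\theta\in t$ implies $t\models_{\mathcal F_0}\theta$. The Boolean cases are immediate. If $AX\theta_1\in t$, all successors of $t$ contain $\theta_1$. If $t$ contains $A(\theta_1U\theta_2)$ or $A(\theta_1W\theta_2)$ but not $\theta_2$, then it contains $\theta_1$, and all its successors contain the until formula. This settles $W$. It also settles $U$, since no subformula stays pending forever on a fair path.

(3) The states that an infinite path of $Q$ visits infinitely often form a closed walk. So $h$ maps infinite paths to fair paths. By induction, $h(s)\models_{\mathcal F}\theta$ implies that $s$ satisfies $\theta$. ∎

### 4.2 The criterion

**Definition 4.3.** A *critical set* of a fairness condition is a maximal cyclic set that is not fair. Fix a sound condition $\mathcal F$ that is maximal under inclusion. The formula $\phi$ is in

- *class 0* if $\mathcal F$ has no critical set;
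- *class 1* if $\mathcal F$ has critical sets and they are pairwise disjoint;
- *class 2* if two distinct critical sets of $\mathcal F$ intersect.

The three rates of Theorem 3.3 are distinct, so the theorem will show that the choice of $\mathcal F$ is immaterial. We use maximality through one observation:

> (∗) If $C$ is critical, then $\mathcal F\cup\{C\}$ is a fairness condition, and it is not sound.

**Proposition 4.4.** *The class of $\phi$ is computable. It is 0 if and only if $\phi$ is a safety formula.*

*Proof.* CTL satisfiability is decidable and has the finite model property [7], so $\mathcal U$ is computable. There are finitely many fairness conditions, and the soundness of each is a finite fair model-checking problem.

Class 0 means that all initial types satisfy $\phi$ in $\mathcal U$ in the ordinary sense. In that case, a state satisfies $\phi$ if and only if an initial type simulates it. Failure of simulation between finite structures is witnessed at a finite depth, so $\phi$ is a safety formula.

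Otherwise some initial type $t$ violates $\phi$ in $\mathcal U$. Unwind $\mathcal U$ from $t$ to any depth, and identify each leaf with a state of the corresponding type in a fresh copy of $K$. The types of $\mathcal U$ obey the one-step expansion laws of the temporal operators. By induction from the leaves, every node therefore has the type that it copies. The root thus satisfies $\phi$, and $\phi$ is not a safety formula. ∎

*Example.* For $\phi=AG(AFp\wedge AFq)$ there are four initial types, one for each label. All transitions between them are present, and none leaves them. In a sound condition, a set of these types is fair exactly when it contains a $p$-type and a $q$-type. The two $\neg p$-types therefore form a critical set, and so do the two $\neg q$-types. These sets intersect, so $\phi$ is in class 2.

## 5. Upper Bounds

In this section $\mathcal F$ may be any sound condition, and $|M|\le N$.

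**Proposition 5.1.** *If $k>|K|$, then $\mathrm{opt}_k(M)\le 2N+|K|$.*

*Proof.* Choose an initial type $t$. Give all states the label of $t$, delete all transitions, add $K$, and give each old state an exit to $e(t)$. Merge the old states into one. The quotient satisfies $\phi$ at that state by Lemma 4.2(3). ∎

In particular, a minimum repair $M^*$ of $M$ has size $O(N)$. We will edit $M^*$ further and apply the triangle inequality.

**Lemma 5.2** (Valiant [17]). *Let a directed acyclic graph (DAG) have $m$ edges and at most $2^b$ vertices, and let $0\le r\le b$. After deleting at most $mr/b$ edges, there is a function $g$ with at most $2^{b-r}$ values that strictly increases along every remaining edge.*

*Proof.* Number the vertices topologically with $b$ bits. Classify each edge by the highest bit in which its ends differ. Delete the $r$ smallest classes, and obtain $g$ by erasing the corresponding bits. ∎

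**Proposition 5.3.** *Let $k_0\le k\le N/2$, for a sufficiently large constant $k_0$.*

1. *If $\mathcal F$ has no critical set, then $P_\phi(N,k)=P^{ov}_\phi(N,k)=0$.*
2. *If the critical sets are pairwise disjoint, then $P_\phi$ and $P_\phi^{ov}$ are $O(\Lambda(N,k))$.*
3. *In every case, $P^{ov}_\phi(N,k)=O(\Lambda(N,k))$.*

*Proof.* (1) By Lemma 4.2(3), $M^*/\mathrm{tp}$ is a certificate for $M^*$.

(2) Let $D$ be the set of transitions of $M^*$ whose ends have types in the same critical set. By disjointness, a cycle of $D$ would have all its types in one critical set. These types form a fair set by Lemma 4.2(1), which contradicts closure under supersets. So $D$ is acyclic.

Apply Lemma 5.2 to $D$ with $2^b=\Theta(N)$ and with the least $r$ such that $|T|2^{b-r}+|K|\le k$. Then $r=O(\log(N/k))$. Delete the selected transitions, add $K$, and give an exit to each state that lost a transition. This takes $O(\Lambda(N,k))$ edits.

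Put $\alpha(s)=(\mathrm{tp}(s),g(s))$, with types computed in $M^*$, and let $\alpha$ be the identity on $K$. The quotient has at most $k$ states and maps homomorphically to $\mathcal U$. Its closed walks in $K$ have fair images. Suppose that another closed walk had an unfair image. Its types would lie in one critical set, so all its edges would come from $D$, and $g$ would increase all the way around. This is impossible, and Lemma 4.2(3) shows that the quotient is a certificate.

(3) By (1), we may assume that there are critical sets $C_0,\dots,C_{\mu-1}$ with $\mu\ge1$. Form a graph on the pairs $(s,i)$ with $s$ in $M^*$ and $i\in\mathbb Z_\mu$. A transition $s\to s'$ gives a *waiting* edge $(s,i)\to(s',i)$ if $\mathrm{tp}(s)\in C_i$. Otherwise it gives an *advancing* edge $(s,i)\to(s',i+1)$. The waiting edges are acyclic by the argument of (2).

Apply Lemma 5.2 to them, now with $\mu|T|2^{b-r}+|K|\le k$. Delete from $M^*$ every transition that underlies a selected edge, and add $K$ and exits as before. Relate $s$ to all the triples $(\mathrm{tp}(s),i,g(s,i))$, and relate each state of $K$ to itself. The abstract transitions are the images of the edges over retained transitions, together with the exits and the transitions of $K$.

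This relation is a simulation. A closed abstract walk outside $K$ cannot consist of waiting edges only, so it advances from every value of $i$. Its set of types is then contained in no $C_i$ and is fair. Lemma 4.2(3) again applies. ∎

## 6. Graphs That Resist Abstraction

The lower bounds need two kinds of graphs. The first keeps long paths after vertex deletions. The second is a pair of DAGs that cannot be compressed together.

### 6.1 Depth-robust graphs

We need graphs that match Lemma 5.2 for all parameters. The two ends of the range are known [1, 14], and the range between them is stated as open in [4]. Knowing no published proof, we give one.

Put $\Phi(x)=x\ln x$, with $\Phi(0)=0$. For a function $f$ on $[n]$ whose fibers have sizes $n_1,n_2,\dots$, put $\Psi(f)=\sum_a\Phi(n_a)$. By convexity, if $f$ takes at most $v$ values on some set of $n'$ points, then
$$\Psi(f)\ge n'\ln(n'/v).\tag{1}$$
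A pair $i<j$ is *violated* by $f$ if $f(i)\ge f(j)$.

**Lemma 6.1.** *For large $n$, let $m=n\lceil32\ln^2n\rceil$. There is a multigraph on $[n]$ with $m$ edges, each directed upward, and with degrees at most $6m/n$, such that every $f:[n]\to\mathbb R$ with $\Psi(f)\ge n$ violates at least $m\Psi(f)/(4n\ln n)$ edges.*

*Proof.* For finite unions of bounded intervals $A,B$ with disjoint interiors, let $I(A,B)=\int_B\int_A\frac{dx\,dy}{y-x}$. We first show that
$$I(A,B)\le\Phi(|A|+|B|)-\Phi(|A|)-\Phi(|B|).\tag{2}$$
The computation is the classical one for the Hilbert transform of a set [16].

Let $A$ have components $[a_i,b_i]$ for $i\in[q]$. Outside $A$, put
$$u(y)=\int_A\frac{dx}{y-x}=\ln\prod_i\frac{y-a_i}{y-b_i}.$$
This function is negative to the left of $A$. It decreases from $+\infty$ to $-\infty$ on each bounded gap, and from $+\infty$ to $0$ to the right of $A$. For $x>0$, the set $\{u>x\}$ is therefore a union of intervals $(b_i,y_i)$. The $y_i$ are the $q$ roots of $e^x\prod(y-b_i)-\prod(y-a_i)$. The formula for the sum of the roots gives $\sum(y_i-b_i)=|A|/(e^x-1)$. Hence
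$$I(A,B)\le\int_0^\infty\min\Big(|B|,\frac{|A|}{e^x-1}\Big)dx=\int_0^{|B|}\ln\Big(1+\frac{|A|}z\Big)dz,$$
which is the right side of (2). Equality holds when $A$ and $B$ are adjacent intervals with $A$ on the left.

Identify $i$ with $[i-1,i]$, and give the pair $i<j$ the weight $I(i,j)>0$. By the equality case, the total weight is $\Phi(n)$. The weight incident with any one point is at most $2(\Phi(n)-\Phi(n-1))\le3\ln n$.

Let $A_1,A_2,\dots$ be the fibers of $f$ in increasing order of value. Let $W_<,W_=,W_>$ be the total weights of the pairs $i<j$ with $f(i)<f(j)$, $f(i)=f(j)$ and $f(i)>f(j)$, respectively. By (2) and telescoping,
$$W_<-W_>=\sum_a I(A_1\cup\dots\cup A_{a-1},A_a)\le\Phi(n)-\Psi(f).$$
Since $W_<+W_=+W_>=\Phi(n)$, the violated weight $W_=+W_>$ is at least $\Psi(f)/2$.

Now sample $m$ pairs independently, with probabilities proportional to weight. If $\Psi(f)\ge n$, the expected number of violated samples is at least $m\Psi(f)/(2n\ln n)\ge16n\ln n$. By Chernoff's bound, it falls below half its mean with probability at most $n^{-2n}$. Only the $n^n$ functions into $[n]$ need to be considered. Each expected degree is at most $3m/n$, so a given degree exceeds $6m/n$ with probability at most $e^{-m/n}$. A union bound completes the proof. ∎

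We use two published constructions.

- **Superconcentrators** [13]. For every $D$ there is a DAG of size $O(D)$, with $D$ sources as inputs and $D$ sinks as outputs, in which any $r$ inputs and any $r$ outputs are joined by $r$ vertex-disjoint paths.
- **Graphs of linear depth** [1]. There is a constant $0<a\le1$ such that, for large $D$, some DAG $B_D$ with $D$ vertices and indegree at most 2 keeps a path on at least $aD$ vertices after any $aD/\ln D$ vertex deletions.

**Lemma 6.2.** *There is $c_1>0$ such that, for large $N$, some DAG $G$ with at most $N$ vertices and edges in total has the following property. For every integer $1\le\ell\le c_1N$, deleting at most $c_1\Lambda(N,\ell)$ vertices leaves a path on $\ell$ vertices.*

*Proof.* Take the multigraph of Lemma 6.1 and put $D=6m/n$. Following the idea of [4], replace each vertex $i$ by a gadget. The gadget consists of two superconcentrators in series, with a copy of $B_D$ placed on their $D$ common vertices. For each edge $(i,j)$, join an output of gadget $i$ to an input of gadget $j$, using each input and output at most once.

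The resulting DAG $G$ has size $O(m)$, and we can choose $n$ so that $m=\Theta(N)$. It thus suffices to prove the property with $m$ in place of $N$ and some constant $c_2>0$. Suppose that $\ell\le c_2m$, that $|Z|\le c_2\Lambda(m,\ell)$, and that $G-Z$ has no path on $\ell$ vertices. Let $g(v)\in[\ell]$ be the number of vertices on a longest path of $G-Z$ that ends at $v$.

*A value for each gadget.* Let gadget $i$ contain $z_i$ vertices of $Z$, and first suppose that $z_i<D$. Let $X$ be the $z_i+1$ inputs with the largest values of $g$, counting deleted inputs as largest. Let $Y$ be the $z_i+1$ outputs with the smallest values, counting deleted outputs as smallest. Put
$$x_i=\min g(X\setminus Z),\qquad y_i=\max g(Y\setminus Z).$$
One of the $z_i+1$ disjoint paths from $X$ to $Y$ avoids $Z$, so $x_i\le y_i$. Call an input *bad* if it is deleted or has $g>x_i$, and an output *bad* if it is deleted or has $g<y_i$. There are at most $z_i$ of each kind.

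Call the gadget *light* if $z_i\le aD/\ln D$. Its copy of $B_D$ then keeps a path on at least $aD$ vertices. A path avoiding $Z$ leads from $X$ to one of the first $z_i+1$ vertices of this path. Another leads from one of its last $z_i+1$ vertices to $Y$. Thus $y_i-x_i\ge aD-2z_i-1\ge aD/2$.

Choose an integer $f(i)\in[x_i,y_i]$. For light gadgets, choose a multiple of $\Delta=\lfloor aD/2\rfloor$. If $z_i\ge D$, put $f(i)=1$ and call all inputs and outputs bad. An edge $(i,j)$ with no bad end satisfies $f(i)<f(j)$. Therefore $f$ violates at most $2|Z|$ edges.

*Counting values.* We claim that $\Psi(f)\ge\frac n4\ln(m/\ell)$.

If $m/\ell\ge D^2$, then $n/\ell\ge\sqrt{m/\ell}$, and the claim follows from (1).

Otherwise $|Z|\le2m\ln D/\ln m$, so only $O(n\ln^2D/\ln m)=o(n)$ gadgets fail to be light. On the light gadgets, which number at least $n/2$, the function $f$ takes at most $\ell/\Delta$ values. As $n\Delta/2\ge am$, inequality (1) gives $\Psi(f)\ge\frac n2\ln(am/\ell)$. This proves the claim when $c_2\le a^2$.

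For small $c_2$, the claim gives $\Psi(f)\ge n$. Lemma 6.1 then yields $2|Z|\ge m\ln(m/\ell)/(16\ln n)$, which is a contradiction when $c_2<1/32$. ∎

### 6.2 Two incompatible orders

A single DAG has an acyclic quotient with few vertices after few deletions, by Lemma 5.2. We next show that this fails for two DAGs that must share the quotient map.

**Lemma 6.3.** *There is $0<\varepsilon<1/2$ such that, for large $n$, there are DAGs $G_1,G_2$ on $[n]$, with at most $n$ edges each, that have the following property. If $|Z|\le\varepsilon n$ and a map $\alpha$ on $[n]\setminus Z$ takes at most $\varepsilon n$ values, then $(G_1-Z)/\alpha$ or $(G_2-Z)/\alpha$ has a cycle.*

*Proof.* By Lemma 6.2, there are a constant $\gamma>0$ and a DAG $G$ on $[n]$, with at most $n$ edges, that keeps a path on $\lceil n^{3/4}\rceil$ vertices after any $\gamma n$ deletions. Put $w=\lfloor\gamma^2n/8\rfloor$. Choose $\varepsilon<\gamma/2$ so small that $\varepsilon n\le w/4$ and that at most $e^{\gamma^2n/100}$ subsets of $[n]$ have size at most $\varepsilon n$. Call these subsets *small*.

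For each small $Z$, greedily choose disjoint paths of $G-Z$, on $\lceil n^{3/4}\rceil$ vertices each, until their union $W(Z)$ has at least $\gamma n/2$ vertices. At most $n^{1/4}$ paths are chosen.

A sequence of $w$ distinct vertices of $W(Z)$ is *$Z$-monotone* if the vertices from each chosen path appear in path order. Such a sequence is determined by $Z$, by its set of entries, and by the path to which each position belongs. Thus at most $4^nn^{w/4}$ sequences are *monotone*, meaning $Z$-monotone for some small $Z$.

A uniformly random permutation $\sigma$ of $[n]$ has the following two properties with probability tending to 1.

(a) *For all small $Z,Z'$, we have $|W(Z)\cap\sigma^{-1}W(Z')|\ge w$.* For fixed $Z,Z'$, this size is hypergeometric with mean at least $\gamma^2n/4$. The failure probability is at most $e^{-\gamma^2n/32}$, and there are at most $e^{\gamma^2n/50}$ pairs.

(b) *There are no monotone sequences $\mathbf x,\mathbf y$ such that $\sigma(\mathbf x)$ arises by cutting $\mathbf y$ into at most $\varepsilon n$ pieces and permuting the pieces.* Each $\mathbf y$ has at most $2^nn^{w/4}$ such rearrangements. The probability that $\sigma(\mathbf x)$ equals a given sequence is at most $1/w!$. The total failure probability is at most $32^nn^{3w/4}/w!$. This tends to 0, since $w!\ge n^we^{-O(n)}$.

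Fix such a $\sigma$, and put $G_1=G$ and $G_2=\sigma^{-1}(G)$. Suppose that both quotients are acyclic for some $Z$ and $\alpha$. By (a), choose $w$ vertices in $W(Z)\cap\sigma^{-1}W(\sigma Z)$, and group them by their value under $\alpha$. Fix an order inside each group.

Listing the groups in a topological order of the first quotient gives a $Z$-monotone sequence $\mathbf x$. Listing them in a topological order of the second quotient, and applying $\sigma$, gives a $\sigma Z$-monotone sequence $\mathbf y$. These two sequences contradict (b). ∎

## 7. Lower Bounds

### 7.1 Hard structures and refutations

A state of $M$ is *intact* in $M'$ if it is present in $M'$ with the same label and with all its outgoing transitions from $M$. It may have gained further transitions. At most $d(M,M')$ states are not intact.

Call $M\models\phi$ *$(x,k)$-hard* if there is no $k$-certificate for any $M'$ in which the initial states of $M$ are initial and at most $x$ states of $M$ are not intact. Hardness for overlapping certificates is defined in the same way.

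**Lemma 7.1.** *There is a fixed KS $B$ such that, for every $(x,k)$-hard $M$, the disjoint union of $M$ and $B$ has $\mathrm{opt}=1$ and $\mathrm{opt}_k>x$. The same holds for overlapping certificates.*

*Proof.* Take two disjoint KSs, one with a state $s\not\models\phi$ and one with a state $s'\models\phi$. Make $s$ the only initial state. One edit at a time, give $s$ the label of $s'$, add transitions from $s$ to the successors of $s'$, and delete the old transitions of $s$. At the end, $s$ satisfies $\phi$. Let $B$ be the last structure in this sequence that violates $\phi$. Then $\mathrm{opt}(B)=1$, and both claims follow. ∎

The next lemma transfers a counterexample from $\mathcal U$ to a KMTS.

**Lemma 7.2.** *Let $\mathcal F'$ be a fairness condition. Suppose that a KMTS has sets of states $Y_0(t)\supseteq\dots\supseteq Y_{|\phi|}(t)$, for $t\in T$, with the following properties.*

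1. *Each $\hat s\in Y_0(t)$ has $\hat L(\hat s)\subseteq L(t)$ and starts an infinite may-path.*
2. *If $\hat s\in Y_{\delta+1}(t)$, each path $t=t_0,\dots,t_q$ of $\mathcal U$ with $q\le|T|$ is matched by a may-path $\hat s=\hat s_0,\dots,\hat s_q$ with $\hat s_i\in Y_\delta(t_i)$.*
3. *If $\hat s\in Y_{\delta+1}(t)$ and $\pi$ is an $\mathcal F'$-fair path from $t$, then some infinite may-path from $\hat s$ stays in $\bigcup_{t'\in\pi}Y_\delta(t')$.*

*If $t\not\models_{\mathcal F'}\phi$, then $\phi$ is not true at any state of $Y_{|\phi|}(t)$.*

*Proof.* We show by induction on $\theta$ that, if $t\not\models_{\mathcal F'}\theta$ and $\theta$ has temporal depth at most $\delta$, then $\theta$ is not true anywhere in $Y_\delta(t)$. Literals follow from (1), the Boolean cases are immediate, and $AX$ follows from (2).

Suppose that $A(\theta_1W\theta_2)$ or $A(\theta_1U\theta_2)$ fails at $t$. One possibility is a finite path on which $\theta_2$ fails everywhere and $\theta_1$ fails at the end. Shorten it to a simple path, transfer it by (2), and extend it by (1). The only other possibility, which arises for $U$, is a fair path on which $\theta_2$ fails everywhere. Transfer it by (3). In both cases the induction hypothesis gives a may-path that prevents the formula from being true. ∎

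### 7.2 Formulas outside class 0

**Proposition 7.3.** *If $\phi$ is not in class 0 and $k_0\le k\le cN$, there is a structure of size at most $N-|B|$ that is $(\Omega(\Lambda(N,k)),k)$-hard, even for overlapping certificates.*

*Proof.* Let $\mathcal F'$ contain all cyclic sets. It is not sound, so some initial type $t_0$ has $t_0\not\models_{\mathcal F'}\phi$.

Take $G$ from Lemma 6.2, with a sufficiently small constant multiple of $N$ as its size bound. Let $M$ consist of $K$ and the states $(t,v)$, labeled by $L(t)$, for $t\in T$ and $v\in G$. There is a transition $(t,u)\to(t',v)$ whenever $t\to t'$ and $u\to v$. Each $(t,v)$ has an exit to $e(t)$, and is initial if $t$ is initial. All closed walks lie in $K$, so $M\models\phi$ by Lemma 4.2.

Put $\ell=|\phi|(k+|T|)+1$. Suppose that the number of states not intact in $M'$ is at most a sufficiently small multiple of $\Lambda(N,k)$. By Lemma 6.2, $G$ has a path $v_1,\dots,v_\ell$ such that all the states $(t,v_i)$ are intact.

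Let $H$ be a mixed simulation from $M'$ to a KMTS with at most $k$ states. Define
$$Y_\delta(t)=\{\hat s:\ ((t,v_i),\hat s)\in H\text{ for some }i\le\ell-\delta(k+|T|)\}.$$
Properties (1) and (2) of Lemma 7.2 follow from simulation and the totality of $M'$. For (3), match the first $k$ steps of $\pi$. Two of the $k+1$ resulting abstract states coincide, which gives the required infinite may-path.

Every state related to the initial state $(t_0,v_1)$ lies in $Y_{|\phi|}(t_0)$. So $\phi$ is true at none of them. ∎

### 7.3 Formulas in class 2

For two intersecting critical sets, Lemma 6.3 forces the abstraction to create a cycle over one of them. A single cycle may not be enough to refute a nested formula. We therefore stack several copies of the construction and connect them by expanders.

**Proposition 7.4.** *If $\phi$ is in class 2 and $k_0\le k\le cN$, there is a structure of size at most $N-|B|$ that is $(\Omega(N),k)$-hard.*

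*Proof.* Let $C_1\ne C_2$ be critical sets that contain a common type $t^*$, and put $\mathcal F_j=\mathcal F\cup\{C_j\}$. By (∗), there are initial types $t_1,t_2$ with $t_j\not\models_{\mathcal F_j}\phi$. The set $C_1\cup C_2$ is cyclic and properly contains $C_1$, so it is fair.

For each $C\in\mathcal F\cup\{C_1,C_2\}$, fix a closed walk $\omega_C$ with vertex set $C$, starting at a type $b_C$. Choose $b_{C_1}=b_{C_2}=t^*$. Let $n=\Theta(N)$ be a sufficiently small multiple of $N$, and take $\varepsilon,G_1,G_2$ from Lemma 6.3. We may assume that $k\le\varepsilon n$.

*Step 1: one layer.* We build a graph $V$ of size $O(n)$, with a map $h$ to $\mathcal U$ that preserves edges. A vertex $v$ is said to lie *over* $h(v)$. The graph is the disjoint union of three parts:

- $n$ isolated vertices over each type;
- $n$ disjoint cycles that copy $\omega_C$, for each $C\in\mathcal F$;
- the set $[n]$ over $t^*$, with a fresh path from $u$ to $v$ that copies $\omega_{C_j}$, for each $j\in\{1,2\}$ and each edge $u\to v$ of $G_j$.

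A closed walk in the third part uses paths from both DAGs, so its image is $C_1\cup C_2$. Hence every closed walk in $V$ has an image in $\mathcal F$.

Let $Z\subseteq V$ have size at most $\varepsilon n/2$, and let $\alpha$ take at most $k$ values on $V\setminus Z$. Call $v\notin Z$ *$C$-recurrent* if $h(v)=b_C$ and $\alpha(v)$ lies on a closed walk in the quotient of the subgraph induced by $h^{-1}(C)\setminus Z$. For each $C\in\mathcal F$, at least $n/2$ vertices are $C$-recurrent, because at least that many copies of $\omega_C$ avoid $Z$.

We claim that, for some $j$, at least $\varepsilon n/4$ vertices are $C_j$-recurrent. Suppose not. Let $Z'$ consist of the vertices of $[n]$ that belong to $Z$, or start a fresh path with an inner vertex in $Z$, or are $C_1$- or $C_2$-recurrent. Then $|Z'|\le\varepsilon n$. By Lemma 6.3, some $(G_j-Z')/\alpha$ has a cycle. Replacing its edges by the corresponding fresh paths shows that a vertex of $[n]\setminus Z'$ is $C_j$-recurrent, a contradiction.

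*Step 2: the structure.* Put
$$\lambda=|\phi||T|+1,\qquad\tau=2\lambda(|T|+|\mathcal F|+1),\qquad\eta=\frac{\varepsilon}{4(\tau+1)}.$$
Choose a set $\Gamma$ of $O(n)$ ordered pairs of vertices of $V$ that meets $X\times X'$ whenever $|X|,|X'|\ge\eta n$. A random choice works: there are $2^{O(n)}$ pairs of sets, and a random pair of vertices lies in a given $X\times X'$ with probability bounded away from 0. Consequently, if $|X'|\ge\eta n$, fewer than $\eta n$ vertices have no $\Gamma$-successor in $X'$.

The structure $M$ consists of $K$ and $2\lambda$ copies of $V$, called layers, with labels given by $h$. Whenever $(u,v)\in\Gamma$ and $h(u)\to h(v)$, add a transition from $u$ in each layer to $v$ in every lower layer. Give each vertex of a layer an exit, and make it initial if it lies over an initial type. The size of $M$ is $O(n)$. Each closed walk stays in one layer or in $K$, so $M\models\phi$ by Lemma 4.2.

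*Step 3: survivors.* Suppose that at most $\eta n$ states are not intact in $M'$, and that $M'$ has a $k$-certificate with map $\alpha$. Working upward, we define the *survivors* and the *target sets* of each layer $i$.

Let $Z_i$ contain the vertices of layer $i$ that are not intact, or that lack a $\Gamma$-successor in some target set of a lower layer. The other vertices of layer $i$ are its survivors. Apply Step 1 to $Z_i$ and $\alpha$, and let $j(i)$ be the index that it provides. The target sets of layer $i$ are:

- for each type $t$, the survivors over $t$;
- for each $C\in\mathcal F_{j(i)}$, the $C$-recurrent vertices.

This induction is valid. There are at most $\tau$ target sets in all. If the earlier ones have size at least $\eta n$, then $|Z_i|\le(\tau+1)\eta n=\varepsilon n/4$. So Step 1 applies, and the new target sets have size at least $\varepsilon n/4\ge\eta n$.

Each target set lies over a single type, and the construction gives the following property.

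> (†) If $t\to t'$, every survivor over $t$ has a transition in $M'$ into every target set over $t'$ in every lower layer.

*Step 4: refutation.* Some $\lambda$ layers have the same index $j$. Consider only these, renumbered $1,\dots,\lambda$ from the bottom. Let $Y_\delta(t)$ be the image under $\alpha$ of the survivors over $t$ in the layers numbered above $\delta|T|$. We verify Lemma 7.2 for $\mathcal F_j$.

Property (1) holds because survivors are intact and $M'$ is total. Property (2) follows from (†) by descending one layer at each step.

For (3), let $C\in\mathcal F_j$ be the set of types that $\pi$ visits infinitely often. There is a walk from $t$ to $b_C$, of length between 1 and $|T|$, that uses only types on $\pi$. Follow it by (†), descending one layer at each step and ending at a $C$-recurrent vertex. Then repeat the closed abstract walk through the image of that vertex. This walk consists of may-transitions between images of survivors over $C$ in the layer reached, so it stays in the required set.

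Layer $\lambda$ contains a survivor $v$ over $t_j$. It is initial, and $\alpha(v)\in Y_{|\phi|}(t_j)$. By Lemma 7.2, $\phi$ is not true at $\alpha(v)$, a contradiction. ∎

*Proof of Theorem 3.3.* Propositions 5.1 and 5.3 give the upper bounds. Propositions 7.3 and 7.4, with Lemma 7.1, give the lower bounds. Subtracting $\mathrm{opt}=1$ does not affect them, since $\Lambda(N,k)=\Omega(N/\log N)$ in the stated range. Proposition 4.4 gives the remaining assertions. ∎

## 8. Application

**Common specifications.** The property $AG(p\to q)$ used in the AFS1 experiments of [5] is a safety formula. For every model, some abstraction with a bounded number of states therefore supports a minimum repair.

Suppose next that $\phi$ has just one subformula of the form $A(\theta_1U\theta_2)$. The critical sets of $\mathcal F_0$ are then the cyclic strongly connected components of the graph of types in which it is pending. They are disjoint, so Proposition 5.3(2) excludes class 2. Hence $AFp$, $A(p\,U\,q)$, $AG\,AFp$ and $AG(p\to AFq)$, none of which is a safety formula, are in class 1. For these formulas, the price is $o(N)$ exactly when $k=N^{1-o(1)}$.

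The conjunction of $AG\,AFp$ and $AG\,AFq$ is in class 2, by the example of Section 4. Its price remains linear even for $k=cN$.

**One initial state.** The lower bounds for $\phi$ also hold for $AX\phi$ on structures with a single initial state. Add a root with a transition to every former initial state, and count a state as not intact if its transition from the root is deleted. A certificate for $AX\phi$ relates each intact former initial state to an abstract state where $\phi$ is true. This is all that the proofs use.

**Beyond ACTL.** Definitions 3.1 and 3.2 apply to all of CTL, where must-transitions produce a further rate.

**Proposition 8.1.** *For some $c>0$, we have $P_{EFp}(N,k)=\Theta(N/k)$ for $3\le k\le cN$.*

*Proof.* In a minimum repair, classify the states at a positive finite distance from $p$ by that distance modulo $k-2$. Give each state in a smallest class a transition to a fixed $p$-state. This takes $O(N/k)$ edits, after which all finite distances are at most $k-2$. Group the states by their new distance, with one group for distance $\infty$. Each group at a positive finite distance has a must-transition to the preceding group, so this is a $k$-certificate.

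For the lower bound, take $\Theta(N/k)$ disjoint paths on $k+1$ states. The first state of each is initial. Only the last satisfies $p$, and it has a self-loop. Add an initial $\neg p$-state with a self-loop, so that $\mathrm{opt}=1$. With fewer edits than paths, some path keeps exactly its states, labels and outgoing transitions. A $k$-certificate would contain a must-path of at most $k-1$ steps from the image of its first state to a state labeled $p$. This would give a concrete path of the same length to $p$, whereas the distance is $k$. ∎

## 9. Related Work

The framework and the distance come from [5]. That work bounds the concrete cost of individual abstract operations, but does not compare the best abstract repair with a minimum one. Attie and Saklawi [3] prove NP-completeness for a deletion-based form of CTL repair. Attie and Cocke [2] lift repairs from symmetry quotients through a correspondence between lattices of substructures. We know of no earlier classification of the trade-off between repair distance and abstraction size.

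Kesten and Pnueli [12] augment finitary abstraction in order to verify liveness. Dams and Namjoshi [6] study the existence of finite abstractions for branching-time properties. Both concern a system that stays fixed. Theorem 3.3 gives a quantitative form of incompleteness that persists when the system may be edited. Its lower bounds use only labels and may-transitions. They therefore also apply to the Generalized KMTSs of [15], which [5] suggests as an alternative abstract model.

The structure $\mathcal U$ with the condition $\mathcal F_0$ is a semantic version of the ACTL tableau of Grumberg and Long [10]. The counter in Proposition 5.3(3) is the usual conversion of generalized Büchi conditions.

Depth-robust graphs go back to Erdős, Graham and Szemerédi [8], and depth reduction to Valiant [17]. Lemma 6.2 builds on the graphs of Alwen, Blocki and Pietrzak [1] and on the passage from edge to vertex robustness of Blocki and Cinkoske [4]. Schnitger [14] constructed sparse graphs of polynomial depth that withstand linearly many deletions. The greedy extraction of disjoint paths in Lemma 6.3 is also his idea.

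## 10. Conclusions

We have determined, up to constant factors, the worst-case price of abstraction for every satisfiable, non-valid ACTL formula in the range $k_0\le k\le cN$. Safety formulas lose nothing with an abstraction of bounded size. All other such formulas need $N^{1-o(1)}$ abstract states before the price becomes sublinear. For formulas in class 2, even a small linear number of states does not suffice unless the states may overlap.

Our upper bounds start from a minimum repair. They show that good abstractions exist, and do not provide a way to find them without examining the concrete model. We have also not optimized the dependence of the constants on $\phi$. Open problems include the exact complexity of computing the class of a formula and the possible rates for full CTL.
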